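\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}
\title{\bf Stability of diffusion bridges under many partial observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\maketitle

\begin{abstract}
Marchand's bridge imitates a diffusion conditioned on $N$ linear observations by pulling it along state-dependent oblique projections. We ask whether it stays near the diffusion when $N$ grows. We work in dimension $n\geq2$, with bounded regular coefficients and a uniformly elliptic, time-independent diffusion matrix $a$. We prove that the bridge, fed with observations of a true path, is stable in small time uniformly over all observation schemes if and only if $a^{-1}$ is conformal to a Hessian. Otherwise there are starting points from which suitably oriented, equally spaced scalar observations carry it a fixed distance away in an arbitrarily short time $T$. The number of observations needed is of order $1/T$ if $n\geq 3$ and $1/T^2$ if $n=2$. We also study a rotating sensor in the plane, and we give a bridge with an equivalent law which is stable for every such $a$.
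\end{abstract}

\section{Introduction}

Let $x$ be the diffusion in $\re^n$, $n\geq2$, given by
\begin{equation}\label{init}
\ud x_t=b_t(x_t)\ud t+\sigma(x_t)\ud w_t,\quad x_0=u,
\end{equation}
and let $a=\sigma\sigma^*$. An \emph{observation scheme} consists of deterministic times $0=T_0<T_1<\dots<T_N=T$, matrices $L_k$ with orthonormal rows, and windows $(S_k,T_k)$ of length $\varepsilon_k>0$, with $S_k\geq T_{k-1}$. To simulate $x$ given $(L_kx_{T_k}=v_k)_{k\leq N}$, Marchand \cite{M} extended the construction of Delyon and Hu \cite{DH} and introduced the bridge
\begin{equation}\label{bridge}
\ud y_t=b_t(y_t)\ud t+\sigma(y_t)\ud\tilde w_t-\sum_{k=1}^NP_k(y_t)\frac{y_t-u_k}{T_k-t}\mathbf 1_{(S_k,T_k)}(t)\ud t,\quad y_0=u.
\end{equation}
Here $P_k=aL_k^*(L_kaL_k^*)^{-1}L_k$, and $u_k$ is any solution of $L_ku_k=v_k$. Theorem 1 of \cite{M} states that, if $b$, $\sigma$ and $a^{-1}$ are $C_b^{1,2}$, then the law of $y$ is equivalent to the conditional law, with a density that is explicit up to a constant.

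That theorem concerns one scheme at a time. Our question is whether the paths of $y$ stay where the conditioned paths are, however many observations there are. To test this we feed the bridge with true data: we take $u_k=x_{T_k}$, with $w$ and $\tilde w$ independent. An exact conditional sampler would then return a process with the law of $x$. For $T\leq 1$ and for every scheme, it would satisfy
\begin{equation}\label{true}
\pr\Big(\sup_{t\leq T}|x_t-u|>r\Big)\leq CT/r^2 .
\end{equation}
We call the bridge \emph{stable} if $y$ satisfies the same bound for $r\leq1$, with one constant for all schemes and all $u$.

Take first $b=0$ and $\sigma=I$. Up to centred noise, each window replaces the error $y-x$ by its orthogonal projection on $\ker L_k$. This is Kaczmarz's iteration \cite{K}, which cannot amplify the error. When $a$ varies, the projections are orthogonal for a metric that changes along the way, and their small defects may add up. Under the assumptions listed at the end of this section, we prove (Theorem~\ref{rigid})
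\begin{equation*}
\boxed{\ \text{the bridge is stable}\iff a^{-1}=e^{f}\,\nabla^2\phi\ \text{ for some smooth real functions $f$, $\phi$.}\ }
\end{equation*}
In this case we call $a^{-1}$ \emph{conformally Hessian}. The condition fails for a generic $a$, and it can fail for $a$ arbitrarily close to the identity. There are then starting points from which the bridge can be driven a fixed distance away in a short time $T$. Theorem~\ref{threshold} locates the number of observations this takes at $N\asymp T^{-1}$ for $n\geq3$, and at $N\asymp T^{-2}$ for $n=2$.

The bad schemes are simple. In the plane it is enough to observe a direction that turns at constant speed. Fix $T$ and let it turn by $N^{-\beta}$ at each observation, with $0<\beta<1$. The conditional law then concentrates on the true path, and the bridge does so too if $\beta<1/3$. For $\beta>1/3$ the outcome depends on the sense of rotation and on the sign of an explicit curvature (Theorem~\ref{plane}). Finally, one more drift term makes the bridge stable for all the matrices $a$ we consider, without losing the equivalence in law (Theorem~\ref{repair}). The stability statements concern the simulated paths before any weighting or resampling.

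Guided processes have been developed much further since \cite{M}: see \cite{SMZ} for guiding by a linear process, \cite{MS} for incomplete observations and \cite{BMS} for hypoelliptic equations. Ruzayqat and Awadelkarim \cite{RA} show that Delyon--Hu weights can have infinite variance for a single endpoint. We know of no earlier criterion for the stability of (\ref{bridge}) uniformly in the scheme.

Several ingredients are borrowed. For a Hessian metric our Lyapunov function is Bregman's divergence \cite{B}. The question of when a gradient flow is a mirror flow is studied with Lie brackets in \cite{LWLA}, and with a conformal factor in \cite{Az}. The link between inaccessibility and an integrating factor goes back to Carath\'eodory \cite{C}. The modified bridge is in the spirit of the residual bridges of \cite{W}.

Section 2 contains the estimates for one window and the geometric tools. Section 3 states and proves the theorems. Three computations are left to the appendix.

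\paragraph{Notations}
Throughout, $T\leq1$, $b$ is $C_b^{1,2}$, $\sigma$ is smooth and bounded with all its derivatives, and $a$ is uniformly positive definite. We put
\[
g=a^{-1},\qquad |\xi|_z^2=\xi^*g(z)\xi,\qquad \|x\|=\sup_{t\leq T}|x_t|,\qquad
d=\begin{cases}2&\text{if }n=2,\\ 1&\text{if }n\geq3.\end{cases}
\]
A scheme is \emph{regular of rank $m$} if $T_k=kh$ and $\varepsilon_k=h$, where $h=T/N$, and each $L_k$ has $m$ rows. Unless otherwise stated, $u_k=x_{T_k}$. The positive constants $c$, $C$ and those in $O(\cdot)$ may change from line to line. They never depend on $N$, $T$, the windows, or the angle $\alpha$ introduced below.

\section{Bridges and potentials}

\subsubsection*{Bridges}

The functions $P_k$ are bounded and Lipschitz, uniformly in $L_k$. They satisfy
\begin{equation}\label{proj}
L_kP_k=L_k,\qquad P_k=P_kL_k^*L_k,\qquad \xi^*gP_k\xi\geq c|L_k\xi|^2,\qquad \theta^*gP_k=0\ \text{ if }L_k\theta=0 .
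\end{equation}
On $[T_{k-1},T_k]$ the process $y$ uses $x_{T_k}$. We therefore first run $x$ over this interval with $y$ frozen, and then run $y$ with $x$ frozen at $x_{T_k}$. This defines a continuous semimartingale in $\re^{2n}$, of total duration $2T$, which we call the \emph{alternated pair}. It\^o's formula will always be applied to it.

Let $\F_k$ be generated by $w$ and $\tilde w$ up to time $T_k$, and set
\[
e_k=y_{T_k}-x_{T_k},\qquad D_k=L_k(y_{S_k}-x_{T_k}),\qquad \ud\Xi_t=b_t(y_t)\ud t+\sigma(y_t)\ud\tilde w_t .
\]
For $t\in[S_k,T_k)$ let $Z_t=(T_k-t)\int_{S_k}^t(T_k-s)^{-1}L_k\ud\Xi_s$. We measure the noise of step $k$ by
\[
\nu_k=\sup_{[T_{k-1},T_k]}|x_t-x_{T_{k-1}}|+\sup_{[T_{k-1},T_k]}|\Xi_t-\Xi_{T_{k-1}}|+\int_{S_k}^{T_k}\frac{|Z_t|}{T_k-t}\ud t .
\]

\begin{lem}\label{window}
On the $k$-th window,
\begin{equation}\label{resid}
L_k(y_t-x_{T_k})=\frac{T_k-t}{\varepsilon_k}D_k+Z_t .
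\end{equation}
For $p\geq1$ we have $\E[|Z_t|^p|\F_{k-1}]\leq C_p(T_k-t)^{p/2}$ and $\E[\nu_k^p|\F_{k-1}]\leq C_p(T_k-T_{k-1})^{p/2}$. Moreover $L_ke_k=0$ and
\begin{equation}\label{move}
\int_{S_k}^{T_k}\frac{|L_k(y_t-x_{T_k})|}{T_k-t}\ud t+\sup_{[T_{k-1},T_k]}|y_t-y_{T_{k-1}}|\leq C(|L_ke_{k-1}|+\nu_k).
\end{equation}
\end{lem}

\begin{proof}
As in \cite{M}, the identity $L_kP_k=L_k$ shows that $L_k(y_t-x_{T_k})/(T_k-t)$ has differential $L_k\ud\Xi_t/(T_k-t)$. This is (\ref{resid}). The drift part of $Z_t$ is at most $C(T_k-t)\log(\varepsilon_k/(T_k-t))$, and Burkholder's inequality bounds its martingale part. Minkowski's inequality then gives the moments of $\nu_k$. Since $|D_k|\leq|L_ke_{k-1}|+\nu_k$, (\ref{move}) follows from (\ref{proj}) and (\ref{resid}). In particular $y$ extends continuously to $T_k$, and $L_ke_k=0$.
\end{proof}

\subsubsection*{Twisted points}

For a constant vector $\xi$ consider the one-form $\gamma_\xi=\xi^*g(z)\ud z$. For the canonical basis vectors we write $\gamma_1,\dots,\gamma_n$. If $n=2$, there is a unique one-form $\eta$ such that $\ud\gamma_i=\eta\wedge\gamma_i$ for $i=1,2$. We then define the function $K$ by
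\[
\ud\eta=K\,\ud z^1\wedge\ud z^2 .
\]
Multiplying $g$ by $e^f$ adds $\ud f$ to $\eta$, so it does not change $K$.

For $n=2$ we call a point $u$ \emph{twisted} if $K(u)\neq0$. For $n\geq3$ we call it twisted if $\gamma_\xi\wedge\ud\gamma_\xi\neq0$ at $u$ for some $\xi$. The next lemma is a conformal version of the classical Codazzi criterion for Hessian metrics (see \cite{Sh} for that criterion). It is proved in the appendix.

\begin{lem}\label{geom}
The matrix $g$ is conformally Hessian if and only if there is no twisted point. In that case $g=e^f\nabla^2\phi$, where the derivatives of $f$ of every order $\geq1$ are bounded.
\end{lem}

For example, take the planar stochastic volatility model $a_{11}=s(z^2)^2$, $a_{12}=\varrho\, s(z^2)$, $a_{22}=1$, with a constant correlation $\varrho$. Up to a common factor, $\gamma_1=\ud z^1-\varrho s\,\ud z^2$ and $\gamma_2=-\varrho s\,\ud z^1+s^2\ud z^2$. This gives
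\[
K=\frac{\varrho}{1-\varrho^2}\Big(\frac1s\Big)''.
\]
In dimension three, $a=\mathrm{diag}(s(z^3)^2,1,1)$ is twisted wherever $s'\neq0$.

\subsubsection*{Potentials}

Fix $z$ and write $e=y-z$. A correction aimed at $z$ always moves in a direction on which the one-form
\[
\omega=e^*g(y)\ud y=\sum_ie^i\gamma_i
\]
is nonpositive. We look for an approximate integrating factor of $\omega$. Let $\lambda(z,y)=1$ if $n\geq3$, and $\lambda(z,y)=\exp(-\eta_z(e))$ if $n=2$. Put
\[
V(z,y)=\int_0^1(\lambda\omega)_{z+te}(e)\,\ud t=\int_0^1t\,\lambda(z,z+te)\,e^*g(z+te)e\,\ud t .
\]

\begin{lem}\label{pot}
On $\{|y-z|\leq1\}$ the derivatives of $V$ are bounded, $\lambda\geq c$ and $c|e|^2\leq V\leq C|e|^2$. For some constant $\Gamma$ we have on this set
\begin{equation}\label{grad}
|\nabla_yV-\lambda g(y)e|\leq\Gamma|e|^{1+d}.
\end{equation}
If $g=e^f\nabla^2\phi$, the same holds with $\Gamma=0$ for the choice $\lambda=\exp(f(z)-f(y))$.
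\end{lem}

\begin{proof}
Only (\ref{grad}) needs an argument. Poincar\'e's homotopy formula, in the variable $y$, reads
\begin{equation}\label{homot}
\ud V(\xi)=\lambda\omega(\xi)-\int_0^1t\,\ud(\lambda\omega)_{z+te}(e,\xi)\,\ud t .
\end{equation}
As $g$ is symmetric, $\sum_i\ud y^i\wedge\gamma_i=0$, so $\ud\omega=\sum_ie^i\ud\gamma_i$. For $n=2$ this gives $\ud(\lambda\omega)=\lambda(\eta_y-\eta_z)\wedge\omega$. Hence in every dimension
\begin{equation}\label{Omega}
\ud(\lambda\omega)_{z+e}=\Omega_z[e]+O(|e|^{1+d}),\qquad
\Omega_z[e]=\begin{cases}(\partial_e\eta\wedge\gamma_e)_z&\text{if }n=2,\\ (\ud\gamma_e)_z&\text{if }n\geq3,\end{cases}
\end{equation}
where $\partial_e$ is the directional derivative. The two-form $\Omega_z[e]$ is homogeneous of degree $d$ in $e$, and (\ref{grad}) follows. In the conformally Hessian case $e^{-f}\omega$ is closed, and Lemma~\ref{geom} gives the bounds on $\lambda$ and its derivatives.
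\end{proof}

\subsubsection*{Rotating schemes}

Let $\theta:\re\to\re^n\setminus\{0\}$ be smooth and $2\pi$-periodic. In the plane we always take $\theta(s)=(\cos s,\pm\sin s)$. We shall confine the error near the line $\re\theta(s)$ and turn this line slowly. The next lemma provides a coordinate along the line in which the effect of turning is simple.

\begin{lem}\label{normal}
There are $r_0>0$ and real functions $\kappa(z)$ and $\Psi(z,s,y)$, bounded with all their derivatives, such that $\Psi(z,s,z)=0$ and the following holds. At every point $y=z+r\theta(s)$ with $|r|\leq r_0$,
\begin{align}
\nabla_y\Psi&=\chi\,g(y)\theta(s)\quad\text{for a scalar }\chi=|\theta(s)|_z^{-1}+O(r)\geq c,\label{psi1}\\
\partial_s\Psi&=\kappa(z)\Psi^{1+d}+O(|r|^{2+d}).\label{psi2}
\end{align}
If $n=2$, then $\kappa=\pm\frac18K\sqrt{\det a}$, with the same sign as in $\theta$. In every dimension, if $u$ is twisted, $\theta$ can be chosen so that $\kappa(u)>0$.
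\end{lem}

Fix a point $\bar u$, a rank $1\leq m\leq n-1$ and an angle $\alpha>0$. The associated \emph{rotating scheme} is regular, and its observations are grouped in \emph{sweeps} of $n-1$ consecutive ones. The last sweep may be incomplete. For the $j$-th sweep, take an orthonormal basis $\xi_1,\dots,\xi_{n-1}$ of the orthogonal complement of $\theta(j\alpha)$, both in the sense of $g(\bar u)$. The row space of the $i$-th matrix of the sweep is spanned by the $\xi_l^*g(\bar u)$ for $l=i,\dots,i+m-1$ modulo $n-1$. Then $P_k(\bar u)$ is the $g(\bar u)$-orthogonal projection on the span of these $\xi_l$. Hence, as $k$ runs through the $j$-th sweep,
\begin{equation}\label{sweep}
L_k\theta(j\alpha)=0\qquad\text{and}\qquad \prod_k(I-P_k(\bar u))\ \text{ has range }\re\theta(j\alpha).
\end{equation}
In the plane a sweep is a single observation, and the scheme does not depend on $\bar u$.

Let $X_j$, $Y_j$ be the values of $x$, $y$ at the end of the $j$-th sweep. Put $E_j=Y_j-X_j$ and $\G_j=\F_{(n-1)j}$, and let $\mu_j$ be the sum of the $\nu_k$ over the sweep. Let $q_j$ be the distance from $E_j$ to $\re\theta(j\alpha)$ for the norm $|\cdot|_{\bar u}$, and set
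\[
R_j=\Psi(X_j,j\alpha,Y_j),\qquad \zeta_j=(q_j-\alpha|E_j|)_+ .
\]
In statements about rotating schemes the constants may depend on $\theta$ and $\bar u$.

\begin{lem}\label{step}
There is $\delta_0>0$ such that, for $\alpha$ and $h$ small enough, the following holds on $\{|E_j|\leq\delta_0\}$. We have $c|R_j|\leq|E_j|\leq C(|R_j|+\zeta_j)$ and
\[
R_{j+1}=R_j+\Delta_j+M_{j+1}+A_{j+1},
\]
where $\Delta_j$ is $\G_j$-measurable and
\begin{gather}
\Delta_j=\alpha\kappa(X_j)R_j^{1+d}+O\big(\alpha|R_j|^{2+d}+\alpha^2|R_j|+\alpha\zeta_j\big),\label{Delta}\\
|A_{j+1}|\leq C\big(\alpha^2R_j^2+\zeta_j^2+\mu_{j+1}^2+h\big),\label{rest}\\
\E[M_{j+1}|\G_j]=0,\qquad \E[M_{j+1}^2|\G_j]\geq ch,\qquad \E[|M_{j+1}|^p|\G_j]\leq C_ph^{p/2}.\label{mart}
\end{gather}
If in addition $|Y_j-\bar u|\leq\delta_0$, then
\begin{equation}\label{zeta}
\zeta_{j+1}\leq\tfrac12\zeta_j+C\mu_{j+1}.
\end{equation}
If $n=2$, then $\zeta_j=0$ for all $j$, and (\ref{Delta}) can be refined to
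\begin{equation}\label{Delta2}
\Delta_j=\alpha\kappa(X_j)R_j^3-\alpha^2\pi_jR_j+O\big(\alpha R_j^4+\alpha^2R_j^2+\alpha^3|R_j|\big),\qquad c\leq\pi_j\leq C .
\end{equation}
\end{lem}

Both lemmas are proved in the appendix. Formula (\ref{Delta2}) shows the two competing effects. Projecting on a line turned by $\alpha$ shortens the error at order $\alpha^2$ only, while the twist acts at order $\alpha$.

\section{Results in the case of many partial observations}

\subsubsection*{Case where the scheme is arbitrary}

\begin{thm}\label{rigid}
Under the standing assumptions, the following are equivalent.
\begin{itemize}
\item[(i)] The matrix $a^{-1}$ is conformally Hessian.
\item[(ii)] There is $C$ such that $\pr(\|y-u\|>r)\leq CT/r^2$ for all $u$, all $0<r\leq1$ and all schemes with $T\leq1$.
\item[(iii)] There is $m\in\{1,\dots,n-1\}$ such that, for all $u$ and $r>0$, the supremum of $\pr(\|y-u\|>r)$ over the regular schemes of rank $m$ and horizon $T$ tends to $0$ with $T$.
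\end{itemize}
\end{thm}

\begin{thm}\label{threshold}
Under the standing assumptions, put $\Lambda=(NT)^{1/2}$ if $n\geq3$, and $\Lambda=(NT^2)^{1/3}$ if $n=2$.
\begin{itemize}
\item[(a)] There is $C$ such that, for all $u$, all $0<r\leq1$ and all schemes with $N$ observations and horizon $T\leq 1$,
\[
\pr(\|y-u\|>r)\leq C\big(T/r^2+\Lambda\big).
\]
\item[(b)] Let $u$ be twisted. There are $\delta,C>0$ such that, for all $N$, $T\leq1$ and $1\leq m\leq n-1$, some regular scheme of rank $m$, with $N$ observations and horizon $T$, satisfies
\[
\pr(\|y-u\|>\delta)\geq1-C\big(T+\Lambda^{-1}\big).
\]
\end{itemize}
\end{thm}

Thus, at a twisted point and as $T\to0$, the largest probability of leaving the ball of radius $\delta$ tends to $0$ if $NT^d\to0$, and to $1$ if $NT^d\to\infty$. The theorems follow from two propositions.

\begin{prop}\label{upper}
For every scheme and $0<r\leq1$, we have $\pr(\|y-u\|>r)\leq C(T/r^2+\Gamma^2Nr^{2d})$.
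\end{prop}

\begin{proof}
Stop the alternated pair when the distance between its two components reaches $r/2$, and apply It\^o's formula to $V$. The terms coming from $b$ and $\sigma$ have total expectation at most $CT$.

On the $k$-th window write $e=y_t-x_{T_k}$. By (\ref{proj}) and (\ref{grad}), the correction contributes at most
\[
\big(-c|L_ke|^2+\Gamma'|L_ke|\big)\frac{\ud t}{T_k-t},\qquad \Gamma'=C\Gamma r^{1+d}.
\]
Put $s=(T_k-t)/\varepsilon_k$. By (\ref{resid}), $|L_ke|^2\geq\frac12s^2|D_k|^2-|Z_t|^2$ and $|L_ke|\leq s|D_k|+|Z_t|$. The part of the window that precedes the stopping time corresponds to $s\in[s_0,1]$ for some $s_0\in[0,1]$. Its contribution is at most
\[
\int_{s_0}^1\Big(-\frac c2s|D_k|^2+\Gamma'|D_k|\Big)\ud s+\int_{S_k}^{T_k}\frac{c|Z_t|^2+\Gamma'|Z_t|}{T_k-t}\ud t .
\]
The first integral is at most $(1-s_0)(-\frac c4|D_k|^2+\Gamma'|D_k|)\leq\Gamma'^2/c$. By Lemma~\ref{window}, the second has expectation at most $C(\varepsilon_k+\Gamma'\sqrt{\varepsilon_k})\leq C(\varepsilon_k+\Gamma'^2)$.

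Since $V$ starts from $0$, summing over $k$ gives
\[
cr^2\,\pr(\text{the pair is stopped})\leq C(T+N\Gamma'^2).
\]
If the pair is not stopped and $\|x-u\|\leq r/2$, then $\|y-u\|\leq r$. We conclude with (\ref{true}).
\end{proof}

\begin{prop}\label{escape}
Consider rotating schemes with $\kappa(\bar u)>0$. There are $\delta,c_0,C>0$ with the following property. Suppose that
\begin{equation}\label{range}
h/\alpha\leq c_0\qquad\text{and}\qquad \alpha^{2+2d}/h^d\leq c_0 .
\end{equation}
Let $i=0$ if $n\geq3$, and let $i\geq0$ be arbitrary if $n=2$. If $J\geq1$ and there are at least $i+J$ complete sweeps, then
\[
\pr\big(|X_j-\bar u|\leq\delta\text{ and }|Y_j-\bar u|\leq\delta\text{ for all }i\leq j\leq i+J\big)\leq\frac{C}{Jh}\Big(\frac h\alpha\Big)^{2/(2+d)} .
\]
\end{prop}

\begin{proof}
We shall choose $\delta$ small, then a number $B$ large, then $c_0$ small. Until these choices are made, the constants do not depend on them. Set
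\[
\ell=(Bh/\alpha)^{1/(2+d)},\qquad \tau=h/\ell^2,\qquad \varsigma=\ell+\sqrt\tau+\alpha/\sqrt\tau .
\]
Then $\alpha\ell^d=B\tau$. By (\ref{range}),
\[
\ell^{2+d}\leq Bc_0,\qquad \alpha^{2+d}\leq c_0^{1+d},\qquad (\alpha^2/\tau)^{2+d}\leq B^2c_0 .
\]
So for fixed $B$ the numbers $\alpha$, $h$ and $\varsigma$ tend to $0$ with $c_0$.

We use the bounded test function
\[
G(\rho)=\arctan(\rho-1)\quad\text{if }d=1,\qquad G(\rho)=-\frac1{1+\rho^2}\quad\text{if }d=2 .
\]
In both cases $(1+|\rho|)G^{(l)}(\rho)$ is bounded for $l=1,2,3$, and $G''\geq c$ on $[-\frac12,\frac12]$. Moreover
\begin{equation}\label{Gprop}
G'(t\rho)\rho^{1+d}\geq c\min(1,\rho^4)\qquad\text{for }\tfrac12\leq t\leq\tfrac32 .
\end{equation}

Suppose that $X_j$ and $Y_j$ lie within $\delta$ of $\bar u$, and write $\rho=\rho_j=R_j/\ell$. By Lemma~\ref{step},
\[
\rho_{j+1}=\rho+U+M_{j+1}/\ell+U',
\]
where
\[
U=B\tau\rho^{1+d}\big(\kappa(\bar u)+O(\delta)\big)+O(\alpha^2|\rho|),\qquad
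|U'|\leq C(\alpha\zeta_j+\zeta_j^2+\mu_{j+1}^2+h)/\ell .
\]
Fix $\delta\leq\delta_0/2$ so that the factor $\kappa(\bar u)+O(\delta)$ is at least $\kappa(\bar u)/2$. We add the three increments one after the other.

Since $B\tau|\rho|^d=\alpha|R_j|^d$, we have $|U|\leq C\alpha|\rho|\leq|\rho|/2$. The mean value theorem and (\ref{Gprop}) give
\[
G(\rho+U)-G(\rho)\geq cB\tau\min(1,\rho^4)-C\alpha^2 .
\]
The same bound on $U$ gives $|G^{(l)}(\rho+U)-G^{(l)}(\rho)|\leq C\alpha$ for $l=1,2$. Taylor's formula and (\ref{mart}) then yield
\[
\E[G(\rho+U+M_{j+1}/\ell)-G(\rho+U)\,|\,\G_j]=\tfrac12\tau v_jG''(\rho)+O(\alpha\sqrt\tau+\tau^{3/2}),
\]
where $v_j=\E[M_{j+1}^2|\G_j]/h\in[c,C]$. Finally $G$ is Lipschitz and $\E[|U'|\,|\G_j]\leq C\varsigma\tau(1+\zeta_j^2/h)$. Altogether,
\[
\E[G(\rho_{j+1})-G(\rho_j)|\G_j]\geq\tau\Big[cB\min(1,\rho^4)+\tfrac12v_jG''(\rho)-C\varsigma(1+\zeta_j^2/h)\Big].
\]
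Fix $B$ so large that the first two terms in the bracket sum to at least some $c_1>0$, for all $\rho$ and $v_j$. This is possible because $G''$ is bounded, and is bounded below by $c>0$ on $[-\frac12,\frac12]$.

Let $H$ be the first $j\geq i$ at which $X_j$ or $Y_j$ is farther than $\delta$ from $\bar u$, truncated at $i+J$. We have $\zeta_i=0$, and (\ref{zeta}) gives $\zeta_{j+1}^2\leq\frac12\zeta_j^2+C\mu_{j+1}^2$ for $i\leq j<H$. Hence
\[
\E\sum_{i\leq j<H}\zeta_j^2\leq C\,\E\sum_{i\leq j<H}\mu_{j+1}^2\leq Ch\,\E[H-i].
\]
Summing the increments of $G$ gives $\tau(c_1-C\varsigma)\E[H-i]\leq2\sup|G|$. For $c_0$ small we obtain $\E[H-i]\leq C\ell^2/h$, and Markov's inequality ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}]
Let $r_1=(T/N)^{1/(2+2d)}$, so that $T/r_1^2=Nr_1^{2d}=\Lambda$. Part (a) is Proposition~\ref{upper} applied with the radius $\min(r,r_1)$.

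For (b), take $\bar u=u$ and choose $\theta$ with $\kappa(u)>0$. Use the rotating scheme of rank $m$ with $\alpha=(c_0h^d)^{1/(2+2d)}$. Then (\ref{range}) holds as soon as $h$ is below some $h_0>0$, and $(h/\alpha)^{2/(2+d)}=Ch^{1/(1+d)}$.

If $h\geq h_0$ or $N<n-1$, then $\Lambda$ is bounded and the claim is trivial for $C$ large. Otherwise apply Proposition~\ref{escape} with $i=0$ and $J=\lfloor N/(n-1)\rfloor$. It gives
\[
\pr(\|x-u\|\leq\delta,\ \|y-u\|\leq\delta)\leq Ch^{1/(1+d)}/T=C/\Lambda .
\]
By (\ref{true}), $\pr(\|x-u\|>\delta)\leq CT$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rigid}]
Under (i) we may take $\Gamma=0$ in Proposition~\ref{upper}, which gives (ii). Clearly (ii) implies (iii). If (i) fails, Lemma~\ref{geom} provides a twisted point $u$. Letting $N\to\infty$ in Theorem~\ref{threshold}(b), we see that the supremum in (iii), with $r=\delta$, is at least $1-CT$ for every $m$.
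\end{proof}

\subsubsection*{Case where a sensor rotates in the plane}

We now keep the horizon fixed and compare the bridge with the observed path itself.

\begin{thm}\label{plane}
Let $n=2$, and fix $T\leq1$ and $0<\beta<1$. Consider the regular schemes with $L_k=(-\sin k\alpha,\ \cos k\alpha)$ and $\alpha=N^{-\beta}$. Put $\bar K=\max_{t\leq T}K(x_t)$. Under the standing assumptions, the following holds as $N\to\infty$.
\begin{itemize}
\item[(a)] If $x'$ is drawn from the conditional law of $x$ given the observations, then $\|x'-x\|\to0$ in probability.
\item[(b)] If $\beta<1/3$, then $\|y-x\|\to0$ in probability.
\item[(c)] For every $\beta$, $\|y-x\|\mathbf 1_{\bar K<0}\to0$ in probability.
\item[(d)] If $\beta>1/3$, then $\lim_{r\to0}\limsup_N\pr(\bar K>0,\ \|y-x\|\leq r)=0$. If moreover $K(u)>0$, there is $r>0$ such that $\pr(\|y-x\|\leq r)\to0$.
\end{itemize}
For the opposite sense of rotation, replace $K$ by $-K$.
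\end{thm}

So for $\beta>1/3$, and along a path on which $K$ does not vanish, the bridge recovers the path for exactly one of the two senses of rotation.

\begin{proof}
(a) The process $x'$ has the law of $x$, and $L_k(x'_{T_k}-x_{T_k})=0$ for all $k$. For $N$ large, each $t\leq T$ lies within $Ch/\alpha$ of two observation times whose directions make an angle in $[\pi/4,3\pi/4]$. Hence $\|x'-x\|$ is at most a constant times the sum of the moduli of continuity of $x$ and $x'$ at scale $Ch/\alpha$. This scale tends to $0$.

For (b) and (c) we use a moment inequality. Let $p\geq2$ be an integer and let $\delta\leq\delta_0$. On $\{|E_j|\leq\delta\}$, (\ref{Delta2}) reads $R_j+\Delta_j=(1+\psi_j)R_j$, with
\[
\psi_j=\alpha R_j^2\big(\kappa(X_j)+O(\delta)\big)-\alpha^2\big(\pi_j+O(\delta+\alpha)\big).
\]
Given $\G_j$, the variable $M_{j+1}+A_{j+1}$ has mean $O(h+\alpha^2R_j^2)$ and $L^{2p}$ norm at most $C_p(\sqrt h+\alpha^2R_j^2)$. Whenever $-1\leq\psi_j\leq0$, a second order expansion therefore gives
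\begin{equation}\label{mom}
\E[R_{j+1}^{2p}-R_j^{2p}|\G_j]\leq(\psi_j+C_p\delta\alpha^2)R_j^{2p}+C_ph(R_j^{2p-2}+h^{p-1}).
\end{equation}
By Lemma~\ref{window}, the event $\{\max_k\nu_k\leq h^{1/4}\}$ has probability tending to one. On this event,
\begin{equation}\label{between}
\sup_{[T_j,T_{j+1}]}|y_t-x_t|\leq C(|E_j|+h^{1/4})\quad\text{for all }j .
\end{equation}
In particular, when $|E_j|$ first exceeds a small level it is still below $\delta_0$, so that $|R_j|\geq c|E_j|$ at that index.

(b) Let $H$ be the first $j$ with $|E_j|>c_2\sqrt\alpha$. If $c_2$ is small and $N$ is large, then $\psi_j\leq-c\alpha^2$ for $j<H$. With $\delta=c_2\sqrt\alpha$, the right side of (\ref{mom}) is then at most
\[
-c\alpha^2R_j^{2p}+C_ph(R_j^{2p-2}+h^{p-1})\leq C_ph(h/\alpha^2)^{p-1}.
\]
So $\E[R_{H\wedge N}^{2p}]\leq C_p(h/\alpha^2)^{p-1}$, and
\[
\pr(H\leq N)\leq o(1)+C_p\alpha^{-1}(h/\alpha^3)^{p-1}.
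\]
As $\beta<1/3$, this tends to $0$ for $p$ large. We conclude with (\ref{between}).

(c) Fix $\kappa_1>0$, and take $\delta$ small compared with $\kappa_1$. Let $H$ be the first $j$ with $|E_j|>\delta$ or $\kappa(X_j)>-\kappa_1$. For $j<H$ and $N$ large, $\psi_j\leq-\frac12\kappa_1\alpha R_j^2-c\alpha^2$. With $p=2$, the right side of (\ref{mom}) is at most
\[
-\tfrac12\kappa_1\alpha R_j^6+Ch(R_j^2+h)\leq C_{\kappa_1}h\sqrt{h/\alpha}.
\]
Hence $\E[R_{H\wedge N}^4]\to0$. By (\ref{between}),
\[
\pr\Big(\max_t\kappa(x_t)\leq-\kappa_1,\ \|y-x\|>C\delta\Big)\to0 .
\]
Let $\delta\to0$ and then $\kappa_1\to0$, and recall that $\kappa$ has the sign of $K$.

(d) For $1/3<\beta<1$ both ratios in (\ref{range}) tend to $0$. Let $K(\bar u)>0$, let $\delta(\bar u)$ be given by Proposition~\ref{escape}, and let $\mathcal I\subset[0,T]$ be an interval of positive length. That proposition gives
\[
\pr\big(|x_t-\bar u|<\delta(\bar u)/2\text{ for all }t\in\mathcal I,\ \|y-x\|\leq\delta(\bar u)/2\big)\to0 .
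\]
Cover $\{K>0\}$ by countably many of the open balls of centre $\bar u$ and radius $\delta(\bar u)/2$. On $\{\bar K>0\}$, the path $x$ stays in one of them during an interval with rational endpoints. Finitely many such events cover $\{\bar K>0\}$ up to an arbitrarily small probability, which proves the first claim. For the second, take $\bar u=u$ and $\mathcal I=[0,t]$, and let $t\to0$.
\end{proof}

\subsubsection*{Case of a modified bridge}

By (\ref{resid}), the correction has two parts. One removes the initial gap $D_k$, and the other cancels the new noise $Z$. We freeze the projection in the first part only. Let $\hat y$ solve (\ref{bridge}) with the additional drift $\sigma(\hat y_t)\Theta_t$, where
\[
\Theta_t=\sum_{k=1}^N\sigma(\hat y_t)^{-1}\big(P_k(\hat y_t)-P_k(u)\big)\frac{\hat y_{S_k}-u_k}{\varepsilon_k}\mathbf 1_{(S_k,T_k)}(t).
\]

\begin{thm}\label{repair}
Under the standing assumptions, the following holds.
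\begin{itemize}
\item[(a)] For deterministic data $v_k$ and every bounded measurable functional $F$,
\[
\E[F(y)]=\E\Big[F(\hat y)\exp\Big\{-\int_0^T\Theta_t^*\ud\tilde w_t-\frac12\int_0^T|\Theta_t|^2\ud t\Big\}\Big].
\]
Hence, by \cite[Theorem 1]{M}, the law of $\hat y$ is equivalent to the conditional law, with a density that is explicit up to a constant.
\item[(b)] For $u_k=x_{T_k}$, we have $\pr(\|\hat y-u\|>r)\leq CT/r^2$, with one constant for all $u$, all $r>0$ and all schemes with $T\leq1$.
\end{itemize}
\end{thm}

\begin{proof}
(a) On the $k$-th window, $|\Theta_t|$ is bounded by a variable known at time $S_k$. The exponential thus has conditional mean one over each window. By Girsanov's theorem, $\hat y$ solves (\ref{bridge}) under the new measure, and that equation has a unique solution.

(b) We use the notations of Section 2 with $\hat y$ in place of $y$. Since $L_k\sigma\Theta_t=0$ on the $k$-th window, Lemma~\ref{window} holds for $\hat y$ with the same proof. The total correction on this window is
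\[
-P_k(u)L_k^*\frac{D_k}{\varepsilon_k}\ud t-P_k(\hat y_t)L_k^*\frac{Z_t}{T_k-t}\ud t .
\]
It follows that $e_k=(I-P_k(u))e_{k-1}+W_k$, where
\[
W_k=(I-P_k(u))\big(\Xi_{S_k}-\Xi_{T_{k-1}}-x_{T_k}+x_{T_{k-1}}\big)+\Xi_{T_k}-\Xi_{S_k}-\int_{S_k}^{T_k}P_k(\hat y_t)L_k^*\frac{Z_t}{T_k-t}\ud t .
\]
Clearly $|W_k|\leq C\nu_k$. On the window, $\hat y_t$ is within $C\nu_k$ of
\[
\bar y_t=\hat y_{S_k}-\frac{t-S_k}{\varepsilon_k}P_k(u)L_k^*D_k,
\]
which is known when the window opens. Replacing $\hat y_t$ by $\bar y_t$ in the last integral costs at most $C\nu_k^2$. After this replacement only the drift part of $Z$ contributes to the conditional mean of the integral, and it gives at most $C\int_{S_k}^{T_k}\log(\varepsilon_k/(T_k-t))\ud t=C\varepsilon_k$. Hence $|\E[W_k|\F_{k-1}]|\leq C(T_k-T_{k-1})$.

Every $I-P_k(u)$ is a contraction for the same norm $|\cdot|_u$, so
\[
\E\big[|e_k|_u^2\,\big|\,\F_{k-1}\big]\leq|e_{k-1}|_u^2+C(T_k-T_{k-1})(1+|e_{k-1}|_u^2).
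\]
Apply Gronwall's lemma to the sequence stopped when $|e_k|$ first exceeds $r$. It gives $\pr(\max_k|e_k|>r)\leq CT/r^2$. Finally
\[
\|\hat y-u\|\leq\|x-u\|+C\max_k(|e_{k-1}|+\nu_k),
\]
and $\E[\max_k\nu_k^2]\leq\sum_k\E[\nu_k^2]\leq CT$. We conclude with (\ref{true}).
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{geom}]
By Poincar\'e's lemma, applied twice, the symmetric matrix $e^{-f}g$ is a Hessian if and only if all the forms $e^{-f}\gamma_i$ are closed. This means that $\ud\gamma_i=\ud f\wedge\gamma_i$ for all $i$. So $g$ is conformally Hessian if and only if $\ud\gamma_i=\eta\wedge\gamma_i$ for all $i$, for some closed form $\eta$. For $n=2$ this is the condition $K=0$. For $n\geq3$ it implies $\gamma_\xi\wedge\ud\gamma_\xi=0$ for all $\xi$.

Conversely, let $n\geq3$ and suppose that $\gamma_\xi\wedge\ud\gamma_\xi=0$ for all $\xi$. The $\gamma_i$ form a coframe, so $\ud\gamma_i=\eta_i\wedge\gamma_i$, with $\eta_i=\sum_{l\neq i}c_{il}\gamma_l$. The $c_{il}$ are coefficients of $\ud\gamma_i$ in this coframe, so they are bounded with all their derivatives. Polarization gives
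\[
0=\gamma_i\wedge\ud\gamma_j+\gamma_j\wedge\ud\gamma_i=(\eta_i-\eta_j)\wedge\gamma_i\wedge\gamma_j .
\]
Thus $c_{il}=c_{jl}$ for distinct $i,j,l$. Call this common value $c_l$ and put $\eta=\sum_lc_l\gamma_l$. Then $\ud\gamma_i=\eta\wedge\gamma_i$ for all $i$. Differentiating gives $\ud\eta\wedge\gamma_i=0$ for all $i$, which forces $\ud\eta=0$ because $n\geq3$.

In every dimension, $\ud f=\eta$ is bounded with all its derivatives.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{normal}]
We use the potential $V$ defined before Lemma~\ref{pot}. For small $r$, the quotient $2V(z,z+r\theta(s))/r^2$ is smooth and positive, and it equals $|\theta|_z^2$ at $r=0$. Hence $V(z,z+r\theta)=Q^2/2$ for a smooth function $Q(z,s,r)=r|\theta|_z+O(r^2)$.

Let $\mathcal D$ denote differentiation, at fixed $z$, along the solutions of
\[
\frac{\ud r}{\ud s}=-r\,\frac{\theta^*g(z+r\theta)\theta'}{\theta^*g(z+r\theta)\theta}.
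\]
The corresponding curves $y(s)=z+r(s)\theta(s)$ satisfy $\theta^*g(y)y'=0$, and so $\omega(y')=0$. By (\ref{homot}),
\[
Q\,\mathcal DQ=-r^2\int_0^1t\,\ud(\lambda\omega)_{z+tr\theta}(\theta,\theta')\,\ud t .
\]
With (\ref{Omega}) we get
\[
\mathcal DQ=\kappa_0(z,s)Q^{1+d}+O(|r|^{2+d}),\qquad
\kappa_0=-\frac{\Omega_z[\theta](\theta,\theta')}{(2+d)|\theta|_z^{2+d}} .
\]
Let $\kappa(z)$ be the mean of $\kappa_0(z,\cdot)$ over a period. The usual averaging substitution
\[
R(z,s,r)=Q-Q^{1+d}\int_0^s\big(\kappa_0(z,t)-\kappa(z)\big)\ud t
\]
is periodic in $s$, and it satisfies $\mathcal DR=\kappa(z)R^{1+d}+O(|r|^{2+d})$.

Now put
\[
\hat r(z,s,y)=\frac{\theta^*g(y)(y-z)}{\theta^*g(y)\theta}.
\]
Let $\Psi$ be $R(z,s,\hat r)$ multiplied by a smooth function of $y-z$ which has small support and equals $1$ near $0$. For each fixed $r$,
\[
\hat r=r+\frac{\theta^*g(y)(y-z-r\theta)}{\theta^*g(y)\theta}.
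\]
So at $y=z+r\theta$ we have $\hat r=r$ and $\nabla_y\hat r=g(y)\theta/\theta^*g(y)\theta$. This proves (\ref{psi1}). It follows that $\nabla_y\Psi^*y'=0$ along the curves above. Hence $\partial_s\Psi=\mathcal DR$ there, which is (\ref{psi2}).

It remains to compute $\kappa$. Let $n=2$. The integral of $\kappa_0$ over a period does not change if $\theta$ is multiplied by a positive periodic function, or reparametrized with the same orientation. So we may replace the anticlockwise circle by $\cos s\,\xi_1+\sin s\,\xi_2$, where $(\xi_1,\xi_2)$ is positively oriented and orthonormal for $g(z)$. Then $\gamma_\theta(\theta)=1$ and $\gamma_\theta(\theta')=0$, so $\kappa_0=\frac14(\partial_\theta\eta)(\theta')$. Its mean is
\[
\tfrac18\,\ud\eta(\xi_1,\xi_2)=\tfrac18K\sqrt{\det a}.
\]
Reversing the orientation changes the sign.

Let $n\geq3$ and let $u$ be twisted. Put
\[
\mathcal B(X;Y,Z)=(\ud\gamma_X)_u(Y,Z)=X^*(\partial_Yg)Z-X^*(\partial_Zg)Y .
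\]
The sum of $\mathcal B$ over cyclic permutations vanishes. For some $\xi_0$, the form $\ud\gamma_{\xi_0}$ does not vanish on $\ker\gamma_{\xi_0}$. So there is a $g(u)$-orthonormal triple with $\mathcal B(\xi_0;\xi_1,\xi_2)<0$. Take $\theta=\xi_0+\cos s\,\xi_1+\sin s\,\xi_2$, for which $|\theta|_u$ is constant. The mean of $\mathcal B(\theta;\theta,\theta')$ is
\[
\mathcal B(\xi_0;\xi_1,\xi_2)+\tfrac12\big[\mathcal B(\xi_1;\xi_0,\xi_2)-\mathcal B(\xi_2;\xi_0,\xi_1)\big]=\tfrac32\mathcal B(\xi_0;\xi_1,\xi_2),
\]
by the cyclic identity. Therefore $\kappa(u)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{step}]
Let $r\theta(j\alpha)$ be the point of $\re\theta(j\alpha)$ nearest to $E_j$ for $|\cdot|_{\bar u}$. For $\delta_0$ small, $|r|\leq r_0$. By (\ref{psi1}), $|\Psi(X_j,j\alpha,X_j+r\theta(j\alpha))|$ is comparable to $|r|$. As $\Psi$ is Lipschitz and vanishes for $y=z$, we get $c|R_j|\leq|E_j|\leq C(|R_j|+q_j)$. Since $q_j\leq\alpha|E_j|+\zeta_j$, it follows for small $\alpha$ that $|E_j|\leq C(|R_j|+\zeta_j)$.

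Let $q^+$ be the distance from $E_j$ to the next line $\re\theta((j+1)\alpha)$. Then
\begin{equation}\label{qplus}
q^+\leq C(q_j+\alpha|E_j|)\leq C(\alpha|R_j|+\zeta_j).
\end{equation}

\emph{Turning the line.} Define $\Delta_j=\Psi(X_j,(j+1)\alpha,Y_j)-R_j$. All derivatives of $\Psi$ in $s$ vanish for $y=z$, so they are $O(|y-z|)$. Comparing with the nearest point of the line and using (\ref{psi2}), we find
\[
\partial_s\Psi(X_j,j\alpha,Y_j)=\kappa(X_j)R_j^{1+d}+O(|R_j|^{2+d}+q_j).
\]
Taylor's formula and (\ref{qplus}) give (\ref{Delta}).

If $n=2$, then $q_j=0$ by Lemma~\ref{window}. Put $z=X_j$ and $\hat\theta=\theta/|\theta|_z$. By (\ref{psi1}), $\nabla_y\Psi(z,s,z)=g(z)\hat\theta(s)$ for all $s$, and $E_j=R_j\hat\theta(j\alpha)+O(R_j^2)$. Hence
\[
\partial_s^2\Psi(X_j,j\alpha,Y_j)=(\hat\theta'')^*g(z)E_j+O(R_j^2)=-|\hat\theta'|_z^2R_j+O(R_j^2).
\]
Since $|\det(\hat\theta,\hat\theta')|=|\theta|_z^{-2}$, the number $\pi_j=\frac12|\hat\theta'|_z^2$ lies between two positive constants. One more term in Taylor's formula gives (\ref{Delta2}).

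\emph{Running the sweep.} Write $\mu=\mu_{j+1}$. For $k$ in sweep $j+1$, (\ref{sweep}) shows that $|L_ke_{k-1}|$ is at most a constant times the distance from $e_{k-1}$ to $\re\theta((j+1)\alpha)$. Applying (\ref{move}) $n-1$ times, we obtain
\begin{equation}\label{total}
\sum_k\Big(|L_ke_{k-1}|+\int_{T_{k-1}}^{T_k}\frac{|L_k(y_t-x_{T_k})|}{T_k-t}\ud t\Big)\leq C(q^++\mu).
\end{equation}
For the same reason, the alternated pair stays within $C(q^++\mu)$ of $(X_j,Y_j)$ during the sweep. It therefore stays within $C(q^++\mu)$ of $(X_j,y^+)$, where $y^+$ is the point of $X_j+\re\theta((j+1)\alpha)$ nearest to $Y_j$.

Apply It\^o's formula to $\Psi(\cdot,(j+1)\alpha,\cdot)$ over the sweep. Let $M_{j+1}$ be the martingale part and $A_{j+1}$ the rest. By (\ref{proj}) and (\ref{psi1}), the Lipschitz function $\nabla_y\Psi^*P_k(y)$ vanishes at $(X_j,y^+)$. It is thus $O(q^++\mu)$ throughout the sweep, and (\ref{total}) gives
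\[
|A_{j+1}|\leq Ch+C(q^++\mu)^2 .
\]
With (\ref{qplus}), this is (\ref{rest}).

The quadratic variation of the martingale part is at most $Ch$. By (\ref{psi1}), $|\nabla_y\Psi|\geq c-C(q^++\mu)$ during the sweep. For $\delta_0$ small, the quadratic variation is therefore at least $ch$ on $\{\mu\leq\delta_0\}$. This event has conditional probability at least $1/2$ when $h$ is small. This proves (\ref{mart}).

\emph{The transverse error.} Suppose that $|Y_j-\bar u|\leq\delta_0$. During the sweep, $P_k(y_t)-P_k(\bar u)$ has norm at most $C\min(1,\delta_0+\mu)$. By (\ref{resid}) and (\ref{total}),
\[
e_k=e_{k-1}-\frac1h\int_{T_{k-1}}^{T_k}P_k(y_t)L_k^*L_ke_{k-1}\ud t+O(\nu_k)=(I-P_k(\bar u))e_{k-1}+O(\delta_0q^++\mu).
\]
By (\ref{sweep}), $q_{j+1}\leq C(\delta_0q^++\mu)$. Also $|E_{j+1}|\geq|E_j|-C(q^++\mu)$. For $\delta_0$ and $\alpha$ small, the first inequality of (\ref{qplus}) now gives
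\[
q_{j+1}-\alpha|E_{j+1}|\leq\tfrac12(q_j+\alpha|E_j|)-\alpha|E_j|+C\mu=\tfrac12(q_j-\alpha|E_j|)+C\mu ,
\]
and (\ref{zeta}) follows.
\end{proof}

\end{document}
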